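# Optimal almost sure rates for Hölder density estimation in $L_p(\mu)$, and a minimax law of the iterated logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formica, Ostrovsky and Sirota studied the almost sure convergence of the recursive Wolverton–Wagner density estimate in $L_p(\mu)$, where $\mu$ is an arbitrary probability measure on $\mathbb R^d$. We ask how fast any estimate can converge in this sense. For a known Hölder ball of order $\beta$, compactly supported $\mu$ and $1\le p<\infty$, we find, up to constants, the least nondecreasing factor by which the minimax rate $n^{-\beta/(2\beta+d)}$ must be enlarged to hold with probability one. It is expressed through a Rényi entropy of $\mu$. One recursive estimate attains it for all $\mu$ and $p$. When the factor is unbounded, no estimate improves its order outside a meagre set of densities. For the error at a point we obtain the exact constant.

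## 1. Statement of the problem. Notation. Earlier results.

Let $\xi_1,\xi_2,\dots$ be independent random vectors in $\mathbb R^d$ with a common unknown density $f$ of smoothness $\beta>0$. An *estimate* is a sequence of Borel functions $\hat f_n(x)=\hat f_n(x;\xi_1,\dots,\xi_n)$. An example is the recursive estimate of Wolverton and Wagner [13],
$$f_n^{WW}(x)=\frac1n\sum_{k=1}^n h_k^{-d}K\Big(\frac{x-\xi_k}{h_k}\Big),\qquad h_k=k^{-1/(2\beta+d)}.$$
For a Borel probability measure $\mu$ and $1\le p<\infty$ put
$$\|g\|_{p,\mu}=\Big(\int|g|^p\,d\mu\Big)^{1/p},\qquad q=2+\frac d\beta,\qquad B_n=n^{1/q}=n^{\beta/(2\beta+d)}.$$

Formica, Ostrovsky and Sirota [6, Theorem 3.1] give an exponential tail bound for $B_n\|f^{WW}_n-f\|_{p,\mu}$ at each fixed $n$. For the whole trajectory they drop the factor $B_n$: they obtain almost sure convergence and a power tail for $\sup_n\|f_n^{WW}-f\|_{p,\mu}$ (Corollaries 3.1 and 3.2). Their last remark proposes to study a weighted supremum over $n$ which retains $B_n$.

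**We determine the measures $\mu$ of compact support for which some estimate retains the factor $B_n$ almost surely, and the exact order of the loss for all the others.**

For fixed $n$ and $d=1$, Ma, Verchand and Samworth [11] found the optimal order of the pointwise error at every confidence level. It corresponds to the tail $\exp(-cu^q)$. Thus the smaller exponent in [6, Remark 2.2] is not a barrier for general estimates. The exact minimax constant in the uniform norm is due to Korostelev and Nussbaum [9].

Laws of the iterated logarithm are known for particular procedures: recursive and other kernel estimates [12], [7], and Grenander's estimate [4]. Iterated logarithm lower bounds for all procedures were proved in parametric problems by Farrell [5] and by Duchi and Haque [3]. I know of no earlier sharp almost sure lower bound for arbitrary density estimates, either at a point or for general $\mu$.

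Several ideas below are borrowed. Our upper bound compares bandwidths in the manner of Lepski [10] and [11]. Superposing perturbations of different scales is the usual route to lower bounds for an individual density, see Birgé [1]. A reduction of time-uniform estimation to a sequence of tests appears in [3]. The kernel of Section 3 is the optimal recovery kernel of Korostelev [8] and Donoho [2].

**The class of densities.** Write $\beta=\ell+\gamma$ with $\ell$ an integer and $0<\gamma\le1$. For $g\in C^\ell(\mathbb R^d)$ let
$$[g]=\max_{|\alpha|=\ell}\ \sup_{x\ne y}\frac{|\partial^\alpha g(x)-\partial^\alpha g(y)|}{|x-y|^\gamma}.$$
Fix $L>0$ and let $\mathcal F$ be the set of densities with $[f]\le L$. This is the usual Hölder ball. Unlike [6], we constrain only the top derivatives, by a Lipschitz condition when $\beta$ is an integer.

Norms without the index $\mu$ refer to Lebesgue measure. Taylor's formula and the equivalence of norms on polynomials give
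$$\max_{|\alpha|\le\ell}\|\partial^\alpha g\|_\infty\le C\big([g]+\min(\|g\|_1,\|g\|_2)\big).\tag{1}$$
Hence $\mathcal F$ is uniformly equicontinuous and bounded by some $M=M(\beta,L,d)$. It is complete in the $L_1$ metric, and convergence in this metric implies uniform convergence. The word *meagre* refers to this metric. By Baire's theorem, the complement of a meagre set is dense.

We need the constant
$$\kappa=\min\{\|g\|_2^2:\ g(0)=1,\ [g]\le L\}.\tag{2}$$
The minimum is attained, by (1), the Arzelà–Ascoli theorem and Fatou's lemma. In particular $\kappa>0$.

**The characteristic of the measure.** Let $\mathcal D_k$ be the partition of $\mathbb R^d$ into half-open dyadic cubes of side $2^{-k}$. Put $s=q/(q-p)$ if $p<q$, and $s=\infty$ if $p\ge q$. Define
$$\sigma_k=\big\|(\mu(Q))_{Q\in\mathcal D_k}\big\|_{\ell^s}^{1/p},\qquad \lambda_k=\sigma_k(\ln k)^{1/q},\qquad \Lambda_n=\max\big(\{1\}\cup\{\lambda_k:1\le k\le\ln n\}\big).\tag{3}$$
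The sequence $\sigma_k$ is nonincreasing and at most $1$. For a Dirac measure, $\Lambda_n\sim(\ln\ln n)^{1/q}$. For Lebesgue measure on the unit cube, $\Lambda_n$ is bounded.

## 2. Main result.

We show that $\Lambda_n$ is the required factor, beginning with the upper bound.

**Theorem 2.1.** *There is a recursive estimate $f_n^*$ with values in $[0,M]$, depending only on $\beta,L,d$, with the following property. For all $p\in[1,\infty)$, all Borel probability measures $\mu$, all $f\in\mathcal F$ and all $u\ge0$,*
$$\mathbf P_f\Big(\exists n\ge1:\ B_n\|f_n^*-f\|_{p,\mu}>C(\Lambda_n+u)\Big)\le2e^{-u^q},\qquad C=C(\beta,L,d,p).\tag{4}$$

Here *recursive* means that the value at a given point is computed from $O(\ln n)$ running sums, without storing the sample.

**Proof.** We first work with a sample of fixed size $\nu$. Put $w_k=B_\nu2^{-k\beta}$, so that $w_k^q=\nu2^{-k(2\beta+d)}$. Let $\bar k$ be the largest $k$ with $w_k\ge1$. We use the cubes of levels $0\le k\le\bar k$, and write $w_Q=w_k$ for $Q\in\mathcal D_k$.

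**A. Bad cubes.** Let $\phi_1,\dots,\phi_D$ be an orthonormal basis of the polynomials of degree at most $\ell$ in $L_2([0,1)^d)$. For $Q\in\mathcal D_k$ with lower corner $x_Q$, let $\phi_{Q,r}(x)=\phi_r(2^k(x-x_Q))1_Q(x)$. Set
$$\tilde f_k(x)=\sum_r\phi_{Q,r}(x)\,\frac{2^{kd}}\nu\sum_{i\le\nu}\phi_{Q,r}(\xi_i),\qquad x\in Q.$$
On $Q$, the mean of $\tilde f_k$ is the projection of $f$ onto these polynomials. So the bias is at most $C2^{-k\beta}$.

Call $Q$ *bad* if, for some $r$,
$$\Big|\frac1\nu\sum_{i\le\nu}\phi_{Q,r}(\xi_i)-\mathbf E\phi_{Q,r}(\xi_1)\Big|>A_0\,2^{-k(\beta+d)}.$$
If $A_0=A_0(\beta,L,d)$ is large enough, every finite family $\mathcal I$ of pairwise disjoint cubes satisfies
$$\mathbf P_f(\text{all }Q\in\mathcal I\text{ are bad})\le\prod_{Q\in\mathcal I}e^{-2w_Q^q}.\tag{5}$$

To see this, put $W=\sum_{\mathcal I}w_Q^q$. Choose a sign and an index $r_Q$ for each cube, and form $\psi=\sum_{\mathcal I}\pm2^{-k_Q\beta}\phi_{Q,r_Q}$, where $k_Q$ is the level of $Q$. Disjointness gives $\|\psi\|_\infty\le C$ and $\nu\mathbf E\psi^2(\xi_1)\le MW$. Therefore
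$$\mathbf E\exp\sum_{i\le\nu}\big(\psi(\xi_i)-\mathbf E\psi(\xi_1)\big)\le e^{C_1W}.$$
If all the cubes are bad, the sum in the exponent exceeds $A_0W$ for one of the $(2D)^{|\mathcal I|}\le(2D)^W$ choices of $\psi$. Thus (5) holds with $A_0=C_1+\ln(2D)+2$.

**B. The estimate.** On a cube $Q\in\mathcal D_k$ which is not bad, $|\tilde f_k-f|\le C_02^{-k\beta}$ with $C_0=C_0(\beta,L,d)$. Start from the number $\tilde f_{\bar k}(x)$ and project it successively onto the intervals
$$[\tilde f_k(x)-C_02^{-k\beta},\ \tilde f_k(x)+C_02^{-k\beta}],\qquad k=\bar k,\bar k-1,\dots,0.$$
Finally project onto $[0,M]$, and call the result $\tilde f(x)$.

Projection onto an interval containing $f(x)$ cannot increase the error. Suppose that the largest bad cube containing $x$ has level $k$. Then the final error is at most $2C_02^{-(k-1)\beta}$ if $k\ge1$, and at most $M$ if $k=0$. If no bad cube contains $x$, the error is at most $C_02^{-\bar k\beta}\le C/B_\nu$. Consequently
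$$B_\nu^p\|\tilde f-f\|_{p,\mu}^p\le C\Big(1+\sum_{Q\text{ maximal bad}}w_Q^p\mu(Q)\Big).\tag{6}$$
The cubes in this sum are pairwise disjoint.

**C. The deviation bound.** Fix $z\ge1$ and let $k(z)$ be the least $k\ge0$ with $w_k^q\le z$. Put
$$\Delta=\max(1,z^{1/q}\sigma_{k(z)}),\qquad t=z/\Delta^p.$$
We split the sum in (6) into three parts.

*Coarse cubes: $w_Q^q>z$.* By (5), their contribution has mean at most
$$\sum_{k:\,w_k^q>z}w_k^pe^{-2w_k^q}\le Ce^{-z}.$$
It therefore exceeds $C$ with probability at most $e^{-z}$.

*Heavy cubes: $w_Q^q\le z$ and $tw_Q^p\mu(Q)>w_Q^q$.* If $p\ge q$ there are none, since $\mu(Q)\le\sigma_{k(z)}^p$ gives $tw_Q^p\mu(Q)\le z^{1-p/q}w_Q^p\le w_Q^q$.

If $p<q$, a heavy cube satisfies $w_Q^p\mu(Q)\le t^{s-1}\mu(Q)^s$. Each heavy cube lies in a cube of $\mathcal D_{k(z)}$. So disjoint heavy cubes contribute at most $t^{s-1}\sigma_{k(z)}^{ps}\le\Delta^p$, where we used $ps/q=s-1$.

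*Light cubes: all the others.* Let $Y$ be their contribution. For a light cube put
$$y_Q=e^{tw_Q^p\mu(Q)}-1\le tw_Q^p\mu(Q)e^{w_Q^q}.$$
Then $e^{tY}$ is the product of $1+y_Q$ over the light maximal bad cubes. Expand this product and apply (5). With $\mathcal I$ running over finite disjoint families of light cubes, we get
$$\mathbf Ee^{tY}\le\sum_{\mathcal I}\prod_{Q\in\mathcal I}y_Qe^{-2w_Q^q}\le\exp\Big(t\sum_{k\le\bar k}w_k^pe^{-w_k^q}\Big)\le e^{Ct}.$$
Hence $\mathbf P_f(Y>C+\Delta^p)\le e^{-z}$.

The three bounds together give
$$\mathbf P_f\big(B_\nu\|\tilde f-f\|_{p,\mu}>C\Delta\big)\le2e^{-z}.\tag{7}$$

**D. All sample sizes.** Put $f_1^*=0$. For $m\ge0$ and $2^{m+1}\le n<2^{m+2}$, let $f_n^*$ be the function $\tilde f$ built from the $\nu=2^m$ observations with $2^m<i\le2^{m+1}$. This needs only the sums over the current dyadic block and the preceding one.

Apply (7) with $z_m=u^q+2\ln(m+2)$. The exceptional probabilities add up to at most $2e^{-u^q}$. It remains to check that $\Delta\le C(\Lambda_n+u)$.

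This is clear if $u^q\ge\ln(m+2)$, or if $m\le m_0(\beta,d)$. Otherwise $z_m\le3\ln(m+2)$, and so
$$k(z_m)\ge k':=\Big\lfloor\frac m{2(2\beta+d)}\Big\rfloor.$$
Since $k'\le\ln n$ and $z_m\le C\ln k'$, we have $z_m^{1/q}\sigma_{k(z_m)}\le C\lambda_{k'}\le C\Lambda_n$. ∎

We turn to the lower bound. The density in it is fixed and does not vary with $n$.

**Theorem 2.2.** *Let $1\le p<\infty$, let $\mu$ have compact support $S$, and suppose that $\Lambda_n\to\infty$. Let $\hat f_n$ be any estimate and $a_n$ any positive nondecreasing sequence. Then for every $f$ outside a meagre subset of $\mathcal F$ we have $\min_Sf>0$ and, $\mathbf P_f$-almost surely,*
$$\limsup_{n\to\infty}\frac{B_n\|\hat f_n-f\|_{p,\mu}}{a_n}\ \ge\ \Big(\frac{2\min_Sf}{\kappa}\Big)^{1/q}\limsup_{n\to\infty}\frac{\Lambda_n}{a_n}.\tag{8}$$

**Proof.** Let $\mathcal F_0$ consist of the everywhere positive smooth densities with bounded derivatives and $[f]<L$. Gaussian smoothing followed by a slight dilation shows that $\mathcal F_0$ is dense in $\mathcal F$. In particular, $\{f:\min_Sf>0\}$ is open and dense.

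Steps A–E prove the following statement, and step F deduces the theorem.

> **Claim.** Let $f_0\in\mathcal F_0$ and $0<c<(2\min_Sf_0/\kappa)^{1/q}$. Let $k\to\infty$ along a sequence on which $\lambda_k\to\infty$. Then there are $F_k\in\mathcal F$ with $F_k\to f_0$ and
> $$\mathbf P_{F_k}\Big(\max_{k\le n\le e^{k/2}}B_n\|\hat f_n-F_k\|_{p,\mu}>c\lambda_k\Big)\to1.$$

The plan is to hide about $k/\ln^2k$ independent signs in $F_k$, one at each of many scales. Each sign will be misjudged with probability at least $k^{-1+\delta}$. The perturbations must be superposed without leaving $\mathcal F$, although each uses almost the whole Hölder constant.

**A. Flattening and the choice of a bump.** Suppose first that $\beta$ is an integer. For smooth $g$ we then have $[g]=\max_{|\alpha|=\ell}\|\nabla\partial^\alpha g\|_\infty$.

Given $\varepsilon>0$, choose a smooth $\chi:\mathbb R^d\to[0,1]$, supported in the unit ball and equal to $1$ near $0$, with
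$$|\partial^\alpha\chi(x)|\le\varepsilon|x|^{-|\alpha|},\qquad1\le|\alpha|\le\beta.$$
A smooth step function of $\varepsilon'\ln(1/|x|)$, with $\varepsilon'$ small, will do. Let $P$ be the Taylor polynomial of $g$ of degree $\ell$ at $y$. *Flattening $g$ at $y$ with radius $h$* means replacing it by
$$g-\chi\big((\cdot-y)/h\big)(g-P).$$
The new function equals $P$ near $y$ and differs from $g$ by $O(h^\beta)$. By Leibniz's rule, its top gradients equal $(1-\chi((\cdot-y)/h))\nabla\partial^\alpha g+O(\varepsilon[g])$. Its seminorm is therefore at most $(1+C\varepsilon)[g]$, uniformly in $y$ and $h$. The same bound holds if we flatten in several disjoint balls.

Now let $\beta$ be arbitrary. There are functions $G\in C_c^\infty$ with
$$G(0)=1,\qquad\int G=0,\qquad[G]<L,\tag{9}$$
and with $\|G\|_2^2$ arbitrarily close to $\kappa$. For integer $\beta$, they can be taken to be polynomials of degree at most $\ell$ near $0$. To obtain one, modify a minimizer in (2) as follows.

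1. Mollify it. This does not increase the seminorm and makes all derivatives bounded.
2. Multiply by $\chi_0(x/R)$, where $\chi_0$ is a fixed smooth cutoff with values in $[0,1]$, equal to $1$ near $0$. By Leibniz's rule this adds $O(R^{-\gamma})$ to the seminorm.
3. If $\beta$ is an integer, flatten at $0$ with a small radius.
4. Cancel the integral by subtracting a multiple of $R_1^{-d}\chi_0(x/R_1)$, with $R_1$ large.

These operations change the value at $0$ and the $L_2$ norm arbitrarily little, and increase the seminorm arbitrarily little. Rescaling the function and its argument by factors close to $1$ gives (9).

Fix such a $G$, a number $0<b<\min_Sf_0$, and $\tau$ with
$$c^q<\tau<2b/\|G\|_2^2.\tag{10}$$
Put $z=\tau\ln k$. From now on $k$ is large. Constants may depend on the objects just fixed, and all $o(1)$ terms are uniform in the indices and signs below.

**B. Positions and heights.** If $p\ge q$, take one cube of $\mathcal D_k$ of maximal mass and give it the height $z^{1/q}$. If $p<q$, define heights by
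$$u_Q^q=z\,\mu(Q)^s\Big/\sum_{Q'\in\mathcal D_k}\mu(Q')^s.$$
Then $\sum_Qu_Q^p\mu(Q)=z^{p/q}\sigma_k^p$. We retain only the cubes with $u_Q\ge1$.

In both cases we obtain cubes $Q_1,\dots,Q_N$ and heights $u_i\ge1$ with
$$N\le z,\qquad\sum_iu_i^q\le z,\qquad\sum_iu_i^p\mu(Q_i)\ge\tau^{p/q}\lambda_k^p-1.\tag{11}$$
Choose points $x_i\in Q_i\cap S$.

**C. Scales.** For $1\le j\le k/\ln^2k$ put
$$r_j=k^{-2j},\qquad n_j=\lfloor r_j^{-(2\beta+d)}\rfloor.$$
Then $k\le n_j\le e^{k/2}$, $B_{n_j}r_j^\beta=1-o(1)$, and $\operatorname{diam}Q_i\le r_j/k$.

Call $[r_j/k,kr_j)$ the *window* of $j$. Call $j$ *clean* if its window contains none of the distances $|x_i-x_{i'}|$. The windows are disjoint, so at most $N^2$ indices are not clean. Let $j_0$ be the first clean index and $\mathcal J$ the set of the remaining clean indices. Then $|\mathcal J|\ge k/(2\ln^2k)$.

For clean $j$, the relation $|x_i-x_{i'}|<r_j/k$ is an equivalence. Choose in each class an index of greatest height, and let $I_j$ be the set of chosen indices. The corresponding points are at least $kr_j$ apart. For $j\in\mathcal J$ define
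$$g_j(x)=\sum_{i\in I_j}\rho_{ij}^\beta\,G\Big(\frac{x-x_i}{\rho_{ij}}\Big),\qquad\rho_{ij}=u_i^{1/\beta}r_j\in[r_j,zr_j].$$
The summands have disjoint supports, so
$$\int g_j=0,\qquad\|g_j\|_\infty\le Cz^{1/q}r_j^\beta,\qquad\|g_j\|_2^2\le z\|G\|_2^2\,r_j^{2\beta+d}.\tag{12}$$

Each cube $Q_i$ lies within distance $2r_j/k$ of the chosen point of its class. Thus $g_j\ge(1-o(1))u_ir_j^\beta$ on $Q_i$, and (11) gives
$$B_{n_j}\|g_j\|_{p,\mu}\ge(1-o(1))\tau^{1/q}\lambda_k.\tag{13}$$

**D. The superposition belongs to $\mathcal F$.** If $\beta$ is not an integer, put $\bar f=f_0$. If it is, flatten $f_0$ at the points $x_i$, $i\in I_{j_0}$, with radius $r_{j_0}$, using a fixed $\varepsilon$ with $(1+C\varepsilon)[f_0]<L$. Then divide by the integral, which is $1+o(1)$, and call the result $\bar f$. Consider
$$f_\theta=\bar f+\sum_{j\in\mathcal J}\theta_jg_j,\qquad\theta_j\in\{-1,0,1\}.$$

These functions have integral $1$ and tend to $f_0$ uniformly and in $L_1$. Apart from the normalization, all changes occur within distance $o(1)$ of $S$. So the $f_\theta$ are positive, and they exceed $b$ on the supports of all the $g_j$. We check that $[f_\theta]\le L$.

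*The case $\gamma=1$.* For clean $j$, let $V_j$ be the union of the balls of radius $2r_j/k$ about the points $x_i$, $i\in I_j$. Every $g_{j'}$ with $j'>j$ is supported in $V_j$. On $V_j$ the function $g_j$ is locally a polynomial of degree at most $\ell$, and the same is true of $\bar f$ on $V_{j_0}$. Hence at any point at most one term of $f_\theta$ has a nonzero derivative of order $\beta$. It follows that $[f_\theta]\le\max([\bar f],[G])<L$.

*The case $\gamma<1$.* Fix $|\alpha|=\ell$ and $x\ne y$, and put $t=|x-y|$. Since $|\nabla\partial^\alpha g_j|\le Cr_j^{\gamma-1}$ and $|\partial^\alpha g_j|\le C(zr_j)^\gamma$, we have
$$t^{-\gamma}|\partial^\alpha g_j(x)-\partial^\alpha g_j(y)|\le C\min\{(t/r_j)^{1-\gamma},\ (zr_j/t)^\gamma\}.\tag{14}$$
The left side is also at most $[G]$. This is clear unless $x$ and $y$ lie in the supports of different bumps. In that case $t\ge kr_j/2$, and it follows from (14).

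The corresponding quotient for $f_0$ is at most $\min([f_0],Ct^{1-\gamma})$. Assign to $f_0$ the window $[1/k,\infty)$. At most one window contains $t$. Summing geometric series, the terms belonging to all other windows contribute $O(k^{\gamma-1}+(z/k)^\gamma)$. Hence $[f_\theta]\le\max([f_0],[G])+o(1)<L$.

**E. Some sign is misjudged.** Let the $\theta_j$, $j\in\mathcal J$, be independent symmetric signs, and put
$$f^{(j)}=\bar f+\sum_{j'\in\mathcal J,\ j'\le j}\theta_{j'}g_{j'}.$$
Cut the sample into consecutive batches ending at the times $n_j$, $j\in\mathcal J$. We compare two joint laws of the signs and these batches. Under both, the observations are independent given $\theta$. Under $\mathbf P$ they all have density $f_\theta$. Under $\mathbf P'$, those of batch $j$ have density $f^{(j)}$.

By (12),
$$n_j\|f_\theta-f^{(j)}\|_2^2\le Czk^{-2},\qquad B_{n_j}\|f_\theta-f^{(j)}\|_\infty=o(1).\tag{15}$$
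Bounding Kullback–Leibler divergence by $\chi^2$ divergence gives $\mathrm{KL}(\mathbf P'\|\mathbf P)\le C|\mathcal J|zk^{-2}\to0$. So the total variation distance between the two laws tends to zero.

Consider the events
$$E_j=\{\|\hat f_{n_j}-f^{(j)}\|_{p,\mu}\ge\|g_j\|_{p,\mu}\}.$$
The event $E_j$ is determined by the signs and batches up to $j$. Under $\mathbf P'$, condition on the signs and batches before $j$. Then $\varphi=f^{(j)}-\theta_jg_j$ is fixed, and $\theta_j$ is still a symmetric sign.

Let $\pi_+,\pi_-,\pi_0$ be the product densities of batch $j$ corresponding to $\varphi+g_j$, $\varphi-g_j$ and $\varphi$. By the triangle inequality, for every value of this batch $E_j$ occurs for at least one value of $\theta_j$. Therefore
$$\mathbf P'(E_j\mid\text{past})\ge\tfrac12\int\min(\pi_+,\pi_-).$$

Put $v=g_j/\varphi$ and $V=z\|G\|_2^2/b$. Since $\|v\|_\infty=o(1)$, we have, with sums over the batch,
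$$\ln\frac{\min(\pi_+,\pi_-)}{\pi_0}\ge-\Big|\sum v(\xi_i)\Big|-\Big(\frac12+o(1)\Big)\sum v^2(\xi_i).$$
Under $\pi_0$, by (12), the first sum has mean $0$, the second has mean at most $V$, and both have variance at most $V$. By Chebyshev's inequality, with probability at least $1/2$ both are within $2\sqrt V$ of their means. Hence
$$\mathbf P'(E_j\mid\text{past})\ge\tfrac14e^{-(1+o(1))V/2}\ge k^{-1+\delta}$$
for a fixed $\delta>0$, by (10).

The $\mathbf P'$-probability that no $E_j$ occurs is thus at most $\exp(-|\mathcal J|k^{-1+\delta})$, which tends to zero. So $\mathbf P(\bigcup_jE_j)\to1$. Choose $\theta$ for which the conditional $\mathbf P$-probability of this union is at least its average, and put $F_k=f_\theta$. On $E_j$, (13) and (15) give
$$B_{n_j}\|\hat f_{n_j}-F_k\|_{p,\mu}\ge(1-o(1))\tau^{1/q}\lambda_k>c\lambda_k.$$
This proves the Claim.

**F. Passage to a fixed density.** We may assume that $\limsup\Lambda_n/a_n>0$. Fix rationals $c>0$ and $0<A<\limsup\Lambda_n/a_n$, and an integer $m\ge1$. Define
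$$W=\{f\in\mathcal F:\ (2\min_Sf/\kappa)^{1/q}>c\},$$
$$U=\Big\{f\in\mathcal F:\ \mathbf P_f\big(\exists n\ge m:\ B_n\|\hat f_n-f\|_{p,\mu}>cAa_n\big)>1-\tfrac1m\Big\}.$$

The set $W$ is open, and so is $U$. Indeed, if $f\in U$, the defining inequality persists when $n$ is restricted to some finite range and the thresholds are slightly raised. For such a range, the law of the sample is continuous in $f$ in total variation, and the loss is continuous in $f$ uniformly in the sample.

There are arbitrarily large $n'$ with $\Lambda_{n'}>Aa_{n'}$. For each of them choose $k\le\ln n'$ with $\lambda_k=\Lambda_{n'}$. Along this sequence $k\to\infty$ and $\lambda_k\to\infty$. Monotonicity gives $\lambda_k>Aa_n$ for all $n\le e^{k/2}$. By the Claim, every point of $W\cap\mathcal F_0$ is a limit of points of $U$. Hence $W\setminus U$ is nowhere dense.

The union of the sets $W\setminus U$ over all $c,A,m$ is meagre. If $f$ lies outside this union and $\min_Sf>0$, then (8) holds almost surely. ∎

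**Corollary 2.1.** *Let $\mu$ have compact support, let $1\le p<\infty$, and let $a_n$ be positive and nondecreasing. An estimate satisfying*
$$\|\hat f_n-f\|_{p,\mu}=O(a_n/B_n)\quad\mathbf P_f\text{-a.s. for every }f\in\mathcal F$$
*exists if and only if $\Lambda_n=O(a_n)$. In particular, the rate $1/B_n$ is attainable almost surely if and only if*
$$H_s(k)\ge\max(1,p/q)\ln\ln k-O(1),\qquad k\to\infty,$$
*where $H_s(k)$ is the Rényi entropy of order $s$ of $(\mu(Q))_{Q\in\mathcal D_k}$.*

Sufficiency follows from (4). If $\Lambda_n\ne O(a_n)$, then $\Lambda_n\to\infty$ and the right side of (8) is infinite. The last statement follows from the identity $\sigma_k=\exp(-H_s(k)/\max(p,q))$.

**Remark 2.1.** Suppose that at level $k$ the measure $\mu$ is spread evenly, up to constants, over about $(\ln k)^a$ cubes, as on a thin Cantor set. Then
$$\Lambda_n\asymp(\ln\ln n)^{(1/q-a/\max(p,q))_+}.$$
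The exponent does not depend on $p$ until $p$ reaches $2+d/\beta$.

**Remark 2.2.** A loss can occur for absolutely continuous $\mu$, and the Wolverton–Wagner estimate can incur one unnecessarily. Fix $a>0$ and let $\mu$ be rotation invariant with
$$\mu\{|x|\le r\}=(\ln\ln(1/r))^{-a},\qquad0<r\le e^{-e}.$$
The cubes of $\mathcal D_k$ touching the origin have mass of order $(\ln k)^{-a}$. All others have mass $O(1/k)$. So $\sigma_k\asymp(\ln k)^{-a/p}$, and the rate $1/B_n$ is attainable almost surely exactly when $p\le aq$.

Now let $f\in\mathcal F$ with $f(0)>0$, and let $K$ be a compactly supported Lipschitz kernel of order $\ell$. The bias of $f_n^{WW}(0)$ is $O(1/B_n)$. The sum $nf_n^{WW}(0)$ has independent terms of size $O(h_n^{-d})$ and variance of order $nh_n^{-d}$. By Kolmogorov's law of the iterated logarithm, almost surely
$$B_n|f_n^{WW}(0)-f(0)|\ge c\sqrt{\ln\ln n}\quad\text{infinitely often}.$$
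On the ball $|x|\le n^{-3}$, the function $f_n^{WW}-f$ oscillates by $O(1/B_n)$. Hence $B_n\|f_n^{WW}-f\|_{p,\mu}\ge c'(\ln\ln n)^{1/2-a/p}$ infinitely often. For $2a<p\le aq$, therefore, $f_n^{WW}$ misses the almost sure rate $1/B_n$, while $f_n^*$ attains it.

## 3. Error estimate at a point. The exact constant.

For a Dirac measure the constant in (8) is sharp.

**Theorem 3.1.** *Fix $x_0\in\mathbb R^d$. For every estimate $\hat f_n$, and every $f$ outside a meagre subset of $\mathcal F$ depending on the estimate,*
$$\limsup_{n\to\infty}\Big(\frac n{\ln\ln n}\Big)^{\frac\beta{2\beta+d}}|\hat f_n(x_0)-f(x_0)|\ \ge\ \Big(\frac{2f(x_0)}\kappa\Big)^{\frac\beta{2\beta+d}}\qquad\mathbf P_f\text{-a.s.}\tag{16}$$
*There is an estimate, depending only on $\beta,L,d$ and $x_0$, for which the reverse inequality holds almost surely for every $f\in\mathcal F$.*

**Proof.** Inequality (16) is Theorem 2.2 with $\mu=\delta_{x_0}$ and $a_n=\Lambda_n$. For the second statement, take $x_0=0$.

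**A. The kernel.** Let $g\in L_2$ with $[g]<\infty$. Rescaling in (2) and the weighted arithmetic–geometric mean inequality give
$$|g(0)|\le\Big(\frac{[g]}L\Big)^{1-2/q}\Big(\frac{\|g\|_2}{\sqrt\kappa}\Big)^{2/q}\le\Big(1-\frac2q\Big)\frac{[g]}L+\frac2q\,\frac{\|g\|_2}{\sqrt\kappa}.$$
By the Hahn–Banach theorem, a linear functional dominated by a sum of two seminorms splits into two functionals dominated by the respective seminorms. So there is $K\in L_2$ such that, for all these $g$,
$$\|K\|_2\le\frac2{q\sqrt\kappa},\qquad\Big|g(0)-\int Kg\Big|\le\Big(1-\frac2q\Big)\frac{[g]}L.\tag{17}$$
For a minimizer $g_0$ in (2), this yields $\int Kg_0\ge2/q\ge\|K\|_2\|g_0\|_2$. Thus $K=2g_0/(q\kappa)$, and $K$ is bounded by (1).

Let $T_{\nu,h}=(\nu h^d)^{-1}\sum_{i\le\nu}K(\xi_i/h)$. Applying (17) to $f(h\,\cdot)$ bounds its bias by $(1-2/q)h^\beta$. Since $\mathcal F$ is bounded and equicontinuous,
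$$h^{-d}\,\mathbf E_fK^2(\xi_1/h)=\frac4{q^2\kappa}\big(f(0)+o(1)\big),\qquad h\to0,$$
uniformly over $\mathcal F$. Bernstein's inequality at the deviation $(2/q)h^\beta$ now gives
$$\mathbf P_f\big(|T_{\nu,h}-f(0)|>h^\beta\big)\le2\exp\Big(-\frac{\kappa\nu h^{2\beta+d}}{2(f(0)+\eta(h))}\Big).\tag{18}$$
Here $\eta$ is positive, nondecreasing, independent of $f$ and $\nu$, and $\eta(0+)=0$.

**B. The bandwidth.** For large $j$ put
$$n_j=\lfloor e^{j/\ln j}\rfloor,\qquad m_j=\lfloor\sqrt{n_j}\rfloor,\qquad\nu_j=n_j-m_j.$$
Then $\nu_j\sim n_j\sim n_{j+1}$ and $\ln\ln n_j\sim\ln j$. For $b>0$, define $h_j(b)$ by
$$\kappa\nu_jh_j(b)^{2\beta+d}=2b\ln j.$$
Set
$$\eta_j=\eta(h_j(M+1)),\qquad\delta_j=4\eta_j+(\ln j)^{-1/2},\qquad b_j=f^*_{m_j}(0)+\delta_j.$$
Then $\delta_j\to0$, and $0<b_j\le M+1$ for large $j$.

For $n_j\le n<n_{j+1}$, let $\hat f_n(0)$ be $T_{\nu_j,h_j(b_j)}$ computed from the observations with $m_j<i\le n_j$. Define the finitely many initial values arbitrarily.

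By Theorem 2.1, almost surely $|f^*_{m_j}(0)-f(0)|\le\delta_j/2$ for all large $j$. When this inequality holds and $j$ is large,
$$\frac{b_j}{f(0)+\eta_j}\ge1+\frac{\delta_j}{4(M+1)}.$$
Conditionally on the first $m_j$ observations, the probability in (18) is then at most $2j^{-1}e^{-c\sqrt{\ln j}}$, which is summable.

By the Borel–Cantelli lemma, almost surely for all large $j$ and $n_j\le n<n_{j+1}$,
$$|\hat f_n(0)-f(0)|\le h_j(b_j)^\beta=\Big(\frac{2b_j\ln j}{\kappa\nu_j}\Big)^{1/q}.$$
Since $b_j\to f(0)$, the reverse of (16) follows. ∎

**Remark 3.1.** For $\beta\le1$ the minimizer in (2) is $(1-L|x|^\beta)_+$. With $v_d$ the volume of the unit ball,
$$\kappa=\frac{2\beta^2v_d}{(\beta+d)(2\beta+d)}\,L^{-d/\beta}.$$
For Lipschitz densities on the line, the optimal almost sure envelope is thus $\big(3Lf(x_0)\ln\ln n/n\big)^{1/3}$.

**Corollary 3.1.** *Let $1\le p<\infty$ and let the probability measure $\mu$ have exactly one atom, at $x_0$. Then both parts of Theorem 3.1 hold for the error $\|\hat f_n-f\|_{p,\mu}$, with the constant multiplied by $\mu(\{x_0\})^{1/p}$.*

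The lower bound is immediate from (16). For the upper bound, use the estimate of Theorem 3.1 at $x_0$ and $f_n^*$ elsewhere. A measure without atoms has $\sigma_k\to0$, and hence $\Lambda_n=o((\ln\ln n)^{1/q})$. By Theorem 2.1, the non-atomic part of $\mu$ does not affect the upper limit.

## 4. Concluding remarks.

**A.** Consider the pointwise form of the weighted supremum proposed at the end of [6], namely $\sup_n\sup_xw(x)B_n|\hat f_n(x)-f(x)|$. If $w$ is positive at even one point, Theorem 3.1 shows that this supremum is almost surely infinite, for every estimate and all $f$ outside a meagre set. For compactly supported integral weights, Corollary 2.1 says exactly when the supremum can be made finite. In that case (4) gives it the tail $C\exp(-cu^q)$.

**B.** The constant in (8) is proved sharp here for Dirac measures. For a general $\mu$, for example one with several atoms, only the order is determined.

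**C.** Compactness of the support is used only in the lower bound, to keep $f$ away from zero where $\mu$ concentrates. For measures of unbounded support Theorem 2.1 remains valid, but we do not claim that it is optimal.
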